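\documentclass{amsart}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp Bounds for Long Random Chain Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the uniform random chain complex of Catanzaro and Zabka, whose boundary maps over $\Fq$ are chosen one after another. We show that the worst-case tail, over all dimension sequences, of the distance between the $m$-th Betti number ($m\ge1$) and its generic value is exactly the tail of the limiting corank of a product of $\lceil m/2\rceil$ large random matrices. Concentration at the generic value is therefore uniform in the dimensions if and only if $m=o(q)$. Concentration on two consecutive values is uniform in both degree and dimensions, with optimal error $(\ln q-\ln\ln q-1+o(1))/q$ as $q\to\infty$. Finally, for complexes that need not be bounded below, we determine when the dimensions fix the law, and we classify all the laws when they do not.
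\end{abstract}

\maketitle

\section{Introduction}

In many models of random spaces, the homology is close to what a count of dimensions predicts; see the survey~\cite{Kahle}. Random chain complexes allow one to examine this principle with the geometry removed. Catanzaro and Zabka~\cite{CZ} confirmed it for a model over a large finite field, assuming that the complex is bounded below and that the degree and the dimensions stay fixed. In this paper we determine how much of their conclusion survives without these assumptions.

Let $q$ be a prime power and let $n_0,n_1,\ldots$ be non-negative integers. The \emph{uniform random chain complex}
\[
\cdots\xrightarrow{A_3}\Fq^{n_2}\xrightarrow{A_2}\Fq^{n_1}\xrightarrow{A_1}\Fq^{n_0}\xrightarrow{A_0}0
\]
is built by the following rule:
\begin{equation}\label{eq:rule}
\text{given }(A_i)_{i\le m},\text{ the matrix }A_{m+1}\text{ is uniform subject to }A_mA_{m+1}=0.
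\end{equation}
The conditioning is thus successive, as it is in the formulas of~\cite{CZ}. Write $k_m=\dim\ker A_m$, so that the $m$-th Betti number is $\beta_m=k_m-\rank A_{m+1}$. If each map in turn has the largest rank available to it, then $k_m$ and $\beta_m$ take the \emph{generic values}
\[
k_0^*=n_0,\qquad k_m^*=(n_m-k_{m-1}^*)_+,\qquad B_m=(k_m^*-n_{m+1})_+,
\]
where $(x)_+=\max(x,0)$. Theorem~B of~\cite{CZ} states that $\bP[\beta_m=B_m]\to1$ as $q\to\infty$, for fixed $m$ and $(n_i)$.

\subsection*{Main Results}

Let $S_j$ be the limit in distribution, as $n\to\infty$, of the corank of a product of $j$ independent uniform $n\times n$ matrices over $\Fq$. Its law is recalled in Lemma~\ref{lem:S}. We first find the exact worst case for the error $|\beta_m-B_m|$.

\begin{bigthm}\label{thm:A}
For every prime power $q$ and all integers $m,s\ge1$, the uniform random chain complex satisfies
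\[
\sup_{(n_i)}\ \bP\big[\,|\beta_m-B_m|\ge s\,\big]=\bP\big[S_{\lceil m/2\rceil}\ge s\big].
\]
In particular,
\[
\inf_{(n_i)}\ \bP[\beta_m=B_m]=\prod_{i\ge1}(1-q^{-i})^{\lceil m/2\rceil}.
\]
\end{bigthm}

\begin{remark}
It follows that $\bP[\beta_m=B_m]\to1$ uniformly in the dimensions if and only if $m=o(q)$. The worst-case mean error is $\log_qm+O(1)$ (see Corollary~\ref{cor:mean}).
\end{remark}

When $m$ is of order $q$ or larger, no other choice of a single value restores uniform concentration (see Corollary~\ref{cor:single}). Two values always suffice.

\begin{bigthm}\label{thm:B}
For every uniform random chain complex over $\Fq$, every $m\ge0$ and every integer $b$,
\[
\bP[\beta_m=b]^2\ \ge\ q\,\bP[\beta_m=b-1]\,\bP[\beta_m=b+1].
\]
Moreover, as $q\to\infty$,
\[
\sup_{m,\,(n_i)}\ \min_{b\in\Z}\ \bP\big[\beta_m\notin\{b,b+1\}\big]=\frac{\ln q-\ln\ln q-1+o(1)}{q}.
\]
\end{bigthm}

The model of~\cite{CZ} is first defined for all $m\in\Z$, and is then restricted to complexes that are bounded below~\cite[Remark~3.3]{CZ}. Our last result describes what happens without that restriction. Given $(n_m)_{m\in\Z}$, a \emph{two-sided uniform complex} is a random sequence $(A_m)_{m\in\Z}$ of $n_{m-1}\times n_m$ matrices that satisfies~\eqref{eq:rule} for every $m$. For $m<0$, set
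\[
\chi_m=n_{m+1}-n_{m+2}+\cdots\pm n_0.
\]

\begin{bigthm}\label{thm:C}
A two-sided uniform complex exists for every prime power $q$ and every sequence $(n_m)_{m\in\Z}$ of non-negative integers. Its law is unique if and only if
\[
\sum_{m<0}q^{-\chi_m}=\infty.
\]
If the series converges, then in every such complex the limit
\[
\cE=\lim_{m\to-\infty}\Big(k_0+\sum_{i=m}^{-1}(-1)^i\beta_i\Big)
\]
exists almost surely in $\Z\cup\{\pm\infty\}$, and each probability measure on $\Z\cup\{\pm\infty\}$ is the distribution of $\cE$ under exactly one law.
\end{bigthm}

\begin{remark}
The quantity $\cE$ is the Euler characteristic of the homology of the truncation $0\to\Fq^{n_0}\to\Fq^{n_{-1}}\to\cdots$. A fixed dimension sequence can have one law over small fields and infinitely many over large ones (Corollary~\ref{cor:phase}). Also, any finitely supported distribution on the non-negative integers can be the limit of $\beta_0$ as $q\to\infty$ with the dimensions fixed (Corollary~\ref{cor:any}). So the boundedness hypothesis in~\cite[Theorem~B]{CZ} cannot be dropped.
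\end{remark}

\subsection*{Related Work}

Besides the limit theorem above, \cite{CZ} expresses $\bP[\beta_m=b]$ as an $m$-fold sum. We know of no earlier sharp estimates for this model that are uniform in the degree and the dimensions, and of no treatment of the two-sided case. Ginzburg and Pasechnik~\cite{GP} study a single uniform operator with square zero. Ababneh and Kahle~\cite{AK} study bounded real complexes whose maps are conditioned simultaneously. Both models differ from~\eqref{eq:rule}.

The variables $S_j$ are well understood. Nguyen and Van Peski proved that their joint law is universal~\cite{NV1}, and studied the logarithmic growth and the fluctuations of the corank of a long product~\cite{NV2}. The chain $(S_j)$ is a close relative of the approximate counter analyzed by Flajolet~\cite{Flajolet}. What is new in Theorem~\ref{thm:A} is that $S_j$ is extremal for chain complexes. M\'esz\'aros~\cite{Meszaros} found a phase transition for the rank of block bidiagonal matrices with about $q^{n/2}$ blocks of size $n$. The same scale appears in Corollary~\ref{cor:phase}.

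We borrow three ideas. The description of ranks by geometric delays is the countdown process of Arratia and Earnest~\cite{AE}. The property in Proposition~\ref{prop:lc} is a $q$-analogue of ultra-log-concavity~\cite{Walkup}. The backward walk in Section~\ref{sec:C} is a dual in the sense of Siegmund~\cite{Siegmund}. Theorem~\ref{thm:C} resembles, but does not use, the classification of blocking measures for the exclusion process~\cite{Liggett} and the $q$-analogue of de Finetti's theorem~\cite{GO}.

\subsection*{Outline}

Section~\ref{sec:prelim} collects known facts about ranks of random matrices. Section~\ref{sec:A} compares a chain complex with a matrix product and proves Theorem~\ref{thm:A}. Theorems~\ref{thm:B} and~\ref{thm:C} are proved in Sections~\ref{sec:B} and~\ref{sec:C}.

\section{Preliminaries}\label{sec:prelim}

The four lemmas of this section are known, and we record them in the form we need. Throughout, we put
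\[
t=1/q\le\tfrac12,\qquad (t)_j=\prod_{i=1}^j(1-t^i),\qquad \eta=(t)_\infty,\qquad [j]!=\prod_{i=1}^j(q^i-1).
\]
Let $N(k,n)$ be the dimension of the kernel in $\Fq^n$ of a uniform $k\times n$ matrix. Thus $(n-k)_+\le N(k,n)\le n$. When the first argument is random, the rows of the matrix are chosen independently of it.

\begin{lemma}\label{lem:rank}
For $0\le r\le\min(k,n)$,
\[
\bP[N(k,n)=n-r]=\frac{q^{\binom r2-kn}\,[k]!\,[n]!}{[r]!\,[k-r]!\,[n-r]!}
=\frac{t^{(k-r)(n-r)}\,(t)_k(t)_n}{(t)_r(t)_{k-r}(t)_{n-r}}.
\]
\end{lemma}

\begin{proof}
There are $\prod_{j=0}^{r-1}(q^k-q^j)(q^n-q^j)/(q^r-q^j)$ matrices of rank $r$; see~\cite[Lemma~2.3]{CZ}. Divide by $q^{kn}$.
\end{proof}

Let $g_1,g_2,\ldots$ be independent, with $\bP[g_i\ge j]=t^{ij}$ for integers $j\ge0$. For $1\le\ell\le n\le\infty$, put $J_{\ell,n}=\sum_{i=\ell}^ng_i$.

\begin{lemma}[\cite{AE}]\label{lem:count}
For fixed $n$, the variables $N(k,n)$, $k\ge0$, can be realized together with the $g_i$ so that, for $1\le\ell\le n$,
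\[
N(k,n)\ge\ell\iff k\le n-\ell+J_{\ell,n}.
\]
\end{lemma}

\begin{proof}
Add uniform rows one at a time. While the kernel has dimension $i$, a new row leaves it unchanged with probability $t^i$, and otherwise lowers its dimension by one. Let $g_i$ count the rows that leave it unchanged. The dimension first falls below $\ell$ at row number $n-\ell+1+J_{\ell,n}$.
\end{proof}

\begin{lemma}\label{lem:J}
For $J=J_{\ell,n}$ we have
\[
t^\ell\le\bP[J\ge1]\le\frac{t^\ell}{1-t},\qquad
\bP[J\ge2]\le\frac{t^{2\ell}}{(1-t)^2},\qquad
\bP[J=0]\ge e^{-4t^\ell}.
\]
If $n=\infty$, then $\bP[J=j]=\bP[J=0]\,t^{\ell j}/(t)_j$.
\end{lemma}

\begin{proof}
The first lower bound comes from $g_\ell$, and the upper bounds are union bounds. The bound on $\bP[J=0]$ uses $1-x\ge e^{-2x}$ on $[0,\frac12]$. The last claim is Euler's identity $\prod_{i\ge\ell}(1-zt^i)^{-1}=\sum_{j\ge0}z^jt^{\ell j}/(t)_j$.
\end{proof}

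\begin{lemma}\label{lem:S}
For $d\ge0$, the law of $N(n-d,n)$ converges as $n\to\infty$ to
\[
Q(d,s)=\frac{\eta\,t^{s(s-d)}}{(t)_s(t)_{s-d}}\qquad(s\ge d).
\]
For $s\ge1$, the tail $\pi_d(s)=\sum_{s'\ge s}Q(d,s')$ equals $\bP[J_{s,\infty}\ge s-d]$, and so it is non-decreasing in $d$. The variable $S_j$ is distributed as the $j$-th state of the Markov chain with kernel $Q$ started at $S_0=0$. For $j,s\ge1$,
\begin{equation}\label{eq:S}
\bP[S_j=0]=\eta^j,\qquad \bP[S_j\ge s]\le2jt^s,\qquad \bP[S_j<s]\le2q^s/j.
\end{equation}
\end{lemma}

\begin{proof}
The formulas for $Q$ and $\pi_d$ follow from Lemmas~\ref{lem:rank} and~\ref{lem:count}. If an $n\times n$ matrix $P$ has corank $d$ and $G$ is uniform, then the corank of $PG$ is distributed as $N(n-d,n)$. This identifies $S_j$. For~\eqref{eq:S}, note first that $Q(0,0)=\eta$. A step from below $s$ lands in $[s,\infty)$ with probability at most $\pi_{s-1}(s)\le2t^s$. Finally, the chain leaves $d$ with probability at least $t^{d+1}$, so the mean time to reach $[s,\infty)$ is at most $2q^s$. Markov's inequality gives the last bound.
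\end{proof}

\section{The Deviation from Generic Homology}\label{sec:A}

Although $\beta_m$ depends on $m+1$ random matrices, only $\lceil m/2\rceil$ factors appear in Theorem~\ref{thm:A}. There are two reasons. The last two matrices can be merged into one, and two consecutive matrices obey the same worst-case bound as a single one.

\begin{lemma}\label{lem:merge}
Let $m\ge1$. Given $A_0,\ldots,A_{m-1}$, the variable $k_m$ is distributed as $N(k_{m-1},n_m)$, and $\beta_m$ is distributed as $N(k_{m-1}+n_{m+1},n_m)$. Also,
\[
B_m=(n_m-n_{m+1}-k_{m-1}^*)_+.
\]
\end{lemma}

\begin{proof}
In a basis of $\ker A_{m-1}$, the map $A_m$ is a uniform $k_{m-1}\times n_m$ matrix. Let $A'$ be an independent uniform $n_{m+1}\times n_m$ matrix. Transposition preserves rank, so given $A_m$, the rank of $A_{m+1}$ has the same law as the rank of $A'$ restricted to $\ker A_m$. Hence $\beta_m$ is distributed as $\dim(\ker A_m\cap\ker A')$. The formula for $B_m$ follows from its definition.
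\end{proof}

\begin{proposition}\label{prop:pair}
Let $k,k^*,n,n',c$ be non-negative integers and let $d=|k-k^*|$. Put
\[
X=N(k,n),\quad Y=N(X+c,n'),\quad a=(n-k^*)_+,\quad b=(n'-c-a)_+.
\]
Then for every integer $s\ge1$,
\[
\bP[|X-a|\ge s]\le\pi_d(s)\qquad\text{and}\qquad\bP[|Y-b|\ge s]\le\pi_d(s).
\]
\end{proposition}

\begin{proof}
Since $\pi_d(s)=1$ for $s\le d$, we may assume that $h=s-d\ge1$. Realize $X$ and $Y$ as in Lemma~\ref{lem:count}, with independent delays $(g_i)$ and $(g_i')$, whose sums we denote by $J$ and $J'$.

For $r\ge1$, the event $X\ge a+r$ forces $J_{r,\infty}\ge k-n+a+r\ge r-d$. Therefore
\begin{equation}\label{eq:one}
\bP[X\ge a+r]\le\pi_d(r),\qquad\text{and also}\qquad X\ge(n-k)_+\ge a-d.
\end{equation}
This proves the claim for $X$.

Similarly, $Y\ge b+s$ forces $J'_{b+s,\infty}\ge X+c-n'+b+s\ge X-a+s\ge h$. Let $G$ be the event $J'_{b+s,\infty}\ge h$, and let $\varepsilon=\bP[G]$. Then $\varepsilon\le\pi_d(s)$. If $b<s$, then $Y\le b-s$ is impossible and we are done.

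Suppose that $b\ge s$, so that $n'=a+b+c$, and put $\ell=b-s+1$. By Lemma~\ref{lem:count}, the event $Y\le b-s$ is equivalent to $X\ge a+s+J'_{\ell,n'}$. It therefore implies $X\ge a+s+g'_\ell$. Because $\ell<b+s$, the variables $X$ and $g'_\ell$ and the event $G$ are independent. By~\eqref{eq:one},
\begin{align*}
\bP[|Y-b|\ge s]
&\le\varepsilon+(1-\varepsilon)\big((1-t^\ell)\pi_d(s)+t^\ell\pi_d(s+1)\big)\\
&=\pi_d(s)+\varepsilon(1-\pi_d(s))-(1-\varepsilon)t^\ell Q(d,s).
\end{align*}
We must show that the last term outweighs the middle one. Put $\rho=t^{2s}/(1-t^2)$. Since $1-\varepsilon\ge\bP[J'_{b+s,\infty}=0]$, Lemma~\ref{lem:J} gives
\[
\frac{\varepsilon}{1-\varepsilon}
\le\sum_{j\ge h}\frac{t^{(b+s)j}}{(t)_j}
\le\frac{t^{(b+s)h}}{(1-\rho)(t)_h}
\le t^\ell Q(d,s)\,\frac{t^{s-1}(t)_s}{(1-\rho)\eta}.
\]
Here we used that consecutive terms of the series have ratio at most $\rho$, and that $bh\ge\ell+s-1$. It remains to check that
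\[
t^{s-1}(1-\pi_d(s))\le(1-\rho)\,\eta/(t)_s.
\]
If $s=1$, then $d=0$ and $1-\pi_0(1)=\eta$. The inequality becomes $\rho\le t$, which holds for $t\le\frac12$. If $s\ge2$, the left side is at most $\frac12$ and the right side is at least $\frac{11}{12}\cdot\frac34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Put $D_i=|k_i-k_i^*|$, so that $D_0=0$. Proposition~\ref{prop:pair} with $c=0$ gives $\bP[D_{2i+2}\ge s]\le\bE[\pi_{D_{2i}}(s)]$. Since $\pi_d(s)$ is non-decreasing in $d$, induction shows that $D_{2i}$ is stochastically dominated by $S_i$.

Let $j=\lceil m/2\rceil$, condition on $A_0,\ldots,A_{2j-2}$, and use Lemma~\ref{lem:merge}. If $m=2j-1$, apply the bound for $X$ with $k=k_{m-1}+n_{m+1}$, $k^*=k^*_{m-1}+n_{m+1}$ and $n=n_m$. If $m=2j$, apply the bound for $Y$ with $k=k_{m-2}$, $k^*=k^*_{m-2}$ and $(n,n',c)=(n_{m-1},n_m,n_{m+1})$. In both cases,
\[
\bP[|\beta_m-B_m|\ge s]\le\bE[\pi_{D_{2j-2}}(s)]\le\bE[\pi_{S_{j-1}}(s)]=\bP[S_j\ge s].
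\]

For the matching lower bound, take
\begin{equation}\label{eq:example}
n_0=\cdots=n_m=n,\qquad n_{m+1}=0,\qquad n\to\infty.
\end{equation}
Then $|\beta_m-B_m|=D_m$, and $k_i^*$ equals $n$ for even $i\le m$ and $0$ for odd $i\le m$. In this range of degrees, $D_{2i+1}$ is distributed as $N(n-D_{2i},n)$, and $D_{2i+2}$ is the rank of a uniform $D_{2i+1}\times n$ matrix. A uniform matrix with a bounded number of rows has full rank with probability tending to $1$ as $n\to\infty$. By induction and Lemma~\ref{lem:S}, both $D_{2i-1}$ and $D_{2i}$ converge in distribution to $S_i$. This proves the first formula. The second is the case $s=1$, by~\eqref{eq:S}.
\end{proof}

\begin{corollary}\label{cor:mean}
For $m\ge1$, we have $\sup_{(n_i)}\bE|\beta_m-B_m|=\log_qm+O(1)$, with an absolute implied constant.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:A} and Fatou's lemma applied to~\eqref{eq:example}, the supremum is $\bE S_j$ with $j=\lceil m/2\rceil$. The tail bounds in~\eqref{eq:S} give $\bE|S_j-\log_qj|=O(1)$.
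\end{proof}

\section{Proof of Theorem B}\label{sec:B}

Let $\cC$ be the smallest class of distributions on the non-negative integers that contains the point masses and is closed under $X\mapsto X+c$ and $X\mapsto N(X,n)$, for all integers $c,n\ge0$. By Lemma~\ref{lem:merge}, it contains the law of $\beta_m$ for $m\ge1$. It also contains the law of $\beta_0$, which is that of $N(n_1,n_0)$. We prove two properties of $\cC$ by induction on its construction.

A \emph{log-concave} sequence is always understood to be non-negative, with an interval as its support. Such sequences are closed under products, reflection and convolution~\cite{Hoggar}.

\begin{proposition}\label{prop:lc}
If $p\in\cC$, then $k\mapsto p(k)\,[k]!$ is log-concave. Consequently,
\begin{equation}\label{eq:lc}
p(k)^2\ge q\,p(k-1)\,p(k+1)\qquad\text{for all }k.
\end{equation}
\end{proposition}

\begin{proof}
The property holds for point masses. It is preserved by shifts, since
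\[
p(k-c)[k]!=p(k-c)[k-c]!\prod_{i=0}^{c-1}(q^{k-i}-1)
\]
and each factor $q^{k-i}-1$ is log-concave for $k\ge c$. If $X$ has law $p$ and $N(X,n)$ has law $p'$, then Lemma~\ref{lem:rank} gives
\[
p'(n-r)\,[n-r]!=[n]!\,\frac{q^{\binom r2}}{[r]!}\sum_{k\ge r}\frac{p(k)\,[k]!\,q^{-kn}}{[k-r]!}\qquad(0\le r\le n).
\]
The sum is the convolution of the log-concave sequence $p(k)[k]!q^{-kn}$ with the reflection of the log-concave sequence $1/[j]!$. The factor in front has consecutive ratios $1/(q-q^{-r})$, which decrease in $r$. So the left side is log-concave. Finally, $[k-1]![k+1]!\ge q\,([k]!)^2$ for $k\ge1$, which gives~\eqref{eq:lc}.
\end{proof}

By~\eqref{eq:lc}, each ratio $p(k+1)/p(k)$ is at most $t$ times the preceding one. Hence a variable $X$ with law $p\in\cC$ has the following properties, together with the mirror images of the first two.
\begin{enumerate}
\item[(a)] If $p(j)>0$, then $\bP[X>j+1]\le t\,\frac{p(j+1)}{p(j)}\,\bP[X>j]$.
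\item[(b)] If $j$ lies strictly to the right of a mode, then $\bP[X>j]\le tp(j)/(1-t)$.
\item[(c)] Every mode has mass at least $1/5$.
\end{enumerate}
Property (c) follows from (b), which bounds the mass on either side of a mode $j$ by $2p(j)$.

Inequality~\eqref{eq:lc} alone allows mass of order $q^{-1/2}$ on both sides of the mode. To obtain the optimal error we need a second invariant. Put $\sigma=\sqrt t$ and
\[
\psi(u)=(1+2\sigma)\ln(1/u)-1+u+2\sigma\quad(0<u\le1),\qquad\psi(0)=\infty.
\]
This function is convex and decreasing, with $\psi\ge2\sigma$ and $-u\psi'(u)=1+2\sigma-u$.

\begin{proposition}\label{prop:inv}
There is an absolute constant $q_0$ such that the following holds for $q\ge q_0$. Let the law of $X$ lie in $\cC$, let $j\in\Z$, and put $u=\bP[X>j]$ and $v=\bP[X<j]$. Then
\[
v\le t\psi(u)\qquad\text{or}\qquad u\le t\psi(v).
\]
\end{proposition}

\begin{proof}
The statement is symmetric in $u$ and $v$, and it holds whenever $\min(u,v)\le2\sigma t$. In particular it holds for point masses, and it is clearly preserved by shifts. Assume that it holds for $X$, with law $p$. We verify it for $X'=N(X,n)$ at an integer $\ell$.

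We may assume that $1\le\ell\le n-1$, since otherwise one tail of $X'$ vanishes. Put $j=n-\ell$ and $\delta=t^\ell$, and let $u,v$ be the tails of $X$ at $j$. By Lemma~\ref{lem:count},
\[
u':=\bP[X'<\ell]=\bP[X>j+J_{\ell,n}],\qquad
v':=\bP[X'>\ell]=\bP[X<j+J_{\ell+1,n}].
\]

Suppose first that $p(j)<\sigma$. As $u'\ge u-2t$ and $v'\ge v$, we have $\bP[X'=\ell]\le\sigma+2t$. For large $q$, (c) shows that $\ell$ is not a mode of $X'$. Then (b) gives $\min(u',v')\le t(\sigma+2t)/(1-t)\le2\sigma t$, as required.

From now on let $p(j)\ge\sigma$. Then (a) gives $p(j+1)\ge(1-\sigma)u$. By Lemma~\ref{lem:J},
\begin{align}
u'&\le u-\delta p(j+1)\le u-(1-\sigma)\delta u,\label{eq:u}\\
v'&\le v+p(j)\frac{t\delta}{1-t}+\frac{(t\delta)^2}{(1-t)^2}\le v+t\delta(1-u+3t).\label{eq:v}
\end{align}

\emph{Case 1: $v\le t\psi(u)$.} If $u=0$, then $u'=0$ and we are done. Otherwise, convexity and~\eqref{eq:u} give, for large $q$,
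\[
\psi(u')\ge\psi(u)+(1-\sigma)\delta(1+2\sigma-u)\ge\psi(u)+\delta(1-u+3t).
\]
Comparing with~\eqref{eq:v}, we obtain $v'\le t\psi(u')$.

\emph{Case 2: $v>t\psi(u)$.} Then $u\le t\psi(v)$ by the induction hypothesis. Since $v>2\sigma t$, this gives $u=O(t\ln q)$, and therefore $v>t\psi(u)\ge8t$ for large $q$. We claim that $v\psi(v)\ge8t$. This is clear if $\psi(v)\ge1$. If $\psi(v)<1$, then $v>e^{-2}$, and $v\psi(v)\ge2e^{-2}\sigma\ge8t$ for large $q$. Now $v'\le v+2t\delta$ and $|\psi'(v)|\le2/v$, so
\[
\psi(v')\ge\psi(v)-4t\delta/v\ge(1-\delta/2)\psi(v).
\]
By~\eqref{eq:u}, we conclude that $u'\le(1-\delta/2)u\le t\psi(v')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The first assertion is~\eqref{eq:lc}. For the second, put $T=\ln q-\ln\ln q$. All error terms below depend on $q$ alone.

\emph{Upper bound.} Let $j$ be a mode of $\beta_m$, and let $x\le y$ be the two numbers $\bP[\beta_m<j]$ and $\bP[\beta_m>j]$ in increasing order. Consider the pair formed by $j$ and its neighbor on the side of mass $y$. By (a) and (c), the probability that $\beta_m$ misses this pair is at most $x+5ty^2$. By Proposition~\ref{prop:inv}, either $x\le t\psi(y)$ or $y\le t\psi(x)$.

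Suppose that $y>1/\ln q$. The first alternative gives $x=O(t\ln\ln q)$. The second gives $\psi(x)>q/\ln q>\psi(t)$, so $x<t$. Hence $x+5ty^2=O(t\ln\ln q)$, which is less than $t(T-1)$ for large $q$.

Suppose that $y\le1/\ln q$, so that $5ty^2=o(t)$. Both alternatives imply $x\le t\psi(x)$. For fixed $\gamma>0$ we have $\psi(t(T-1+\gamma))=T-1+o(1)$. Since $\psi$ decreases, this forces $x<t(T-1+\gamma)$ for large $q$. Hence $x+5ty^2\le t(T-1+o(1))$.

\emph{Lower bound.} Take $j=\lfloor qT\rfloor$ and $m=2j-1$ in~\eqref{eq:example}. Then $B_m=0$, and $\beta_m$ converges in distribution to $S_j$ as $n\to\infty$. A pair of consecutive integers omits either $0$ or every integer greater than $1$. So the supremum in the theorem is at least $\min(\bP[S_j=0],\bP[S_j\ge2])$. Since $\eta=e^{-t+O(t^2)}$,
\[
\bP[S_j=0]=\eta^j=e^{-T}(1+O(tT))=t(\ln q+o(1)).
\]
Next, $\pi_1(2)\ge t^2$, and $\bP[S_i=1]\ge1-\eta^i-2jt^2$ for $i<j$ by~\eqref{eq:S}. Summing over the time at which the chain leaves the state $1$, and using $1-\eta\ge t$, we find
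\[
\bP[S_j\ge2]\ge t^2\sum_{i=0}^{j-1}(1-\eta^i-2jt^2)\ge t^2(j-q-2T^2)=t(T-1-o(1)).\qedhere
\]
\end{proof}

We note two consequences.

\begin{corollary}
The variance of $\beta_m$ is bounded by an absolute constant, independent of $q$, $m$ and $(n_i)$.
\end{corollary}

\begin{proof}
If $j$ is a mode, then~\eqref{eq:lc} gives $\bP[\beta_m=j\pm s]\le q^{-s(s-1)/2}$ for $s\ge1$.
\end{proof}

\begin{corollary}\label{cor:single}
If $q\to\infty$, $m\ge1$ and $m/q\to c\in[0,\infty]$, then
\[
\inf_{(n_i)}\ \max_b\ \bP[\beta_m=b]\longrightarrow\max\big(e^{-c/2},\tfrac12\big).
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:A} and~\ref{thm:B} give the lower bound. For the upper bound, let $j=\min(\lceil m/2\rceil,\lfloor q\ln2\rfloor)$. Take the example~\eqref{eq:example} for degree $2j-1$, and shift it to degree $m$ by inserting zero spaces at the bottom. Then $\beta_m$ converges in distribution to $S_j$ as $n\to\infty$. We have $\bP[S_j=0]\to\max(e^{-c/2},\frac12)$, and every other atom is at most $1-\bP[S_j=0]$.
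\end{proof}

\section{Proof of Theorem C}\label{sec:C}

In this section the dimensions are indexed by $\Z$. We begin with two observations.

First, the law of a two-sided uniform complex is determined by the individual laws of the $k_m$. Indeed, the law of $A_m$ is invariant under right multiplication by $\mathrm{GL}_{n_m}(\Fq)$, so $\ker A_m$ is uniform given its dimension. By~\eqref{eq:rule}, the law of $\ker A_m$ determines that of $(A_i)_{i>m}$.

Second, we can \emph{start a complex in degree $M$} from any law of $k_M$ on $\{0,\ldots,n_M\}$. To do so, choose a subspace of dimension $k_M$, let $A_{M+1}$ be a uniform map into it, and continue by~\eqref{eq:rule}. Each matrix ranges over a finite set. Hence any sequence of such complexes with $M\to-\infty$ has a subsequence whose finite-dimensional distributions converge. The limit satisfies~\eqref{eq:rule} in every degree, which proves existence.

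Extend $\chi_m$ to all $m\in\Z$ by $\chi_0=0$ and $\chi_{m-1}+\chi_m=n_m$, and put
\[
x_m=(-1)^m(k_m-\chi_m).
\]
From $\beta_m=k_m+k_{m+1}-n_{m+1}$ we get $x_m-x_{m+1}=(-1)^m\beta_m$. Thus, for $m<0$, $x_m$ is the partial sum in the definition of $\cE$. For $y\in\Z+\frac12$, define
\[
F(m,y)=\bP[x_m>y],\qquad \ell_m(y)=\chi_m+(-1)^my+\tfrac12\in\Z.
\]
Then
\begin{equation}\label{eq:ell}
k_m\ge\ell_m(y)\iff(-1)^m(x_m-y)>0,\qquad \ell_{m-1}(y)+\ell_m(y)=n_m+1.
\end{equation}

\begin{definition}
A site $(m,y)$ is \textbf{live} if $1\le\ell_m(y)\le n_m$, or equivalently if $\ell_m(y)$ and $\ell_{m-1}(y)$ are both positive. From a live site $(m,y)$, the \textbf{dual walk} steps to
\[
\big(m-1,\ y-(-1)^mJ\big),
\]
where $J$ is a fresh copy of $J_{\ell_m(y),n_m}$. The step is a \textbf{jump} if $J\ne0$. The walk stops at the first site that is not live.
\end{definition}

\begin{lemma}\label{lem:dual}
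At a site that is not live, $F$ equals $0$ or $1$, and its value does not depend on the law of the complex. At a live site $(m,y)$, the value $F(m,y)$ is the expectation of $F$ after one step of the dual walk. Moreover, at a live site, $x_m$ and $x_{m-1}$ lie on opposite sides of $y$ with probability at most $2t^{\ell_m(y)}$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:ell} and $0\le k_m\le n_m$. At a live site, realize $k_m=N(k_{m-1},n_m)$ as in Lemma~\ref{lem:count}. Then $J=J_{\ell_m(y),n_m}$ is independent of $k_{m-1}$. With $y'=y-(-1)^mJ$, we have
\[
k_m\ge\ell_m(y)\iff k_{m-1}<\ell_{m-1}(y)+J=\ell_{m-1}(y').
\]
By~\eqref{eq:ell}, this says that $x_m>y$ if and only if $x_{m-1}>y'$. Both remaining claims follow, the last by Lemma~\ref{lem:J}.
\end{proof}

The main step is to show that the walk can neither oscillate forever nor drift to infinity, however irregular the dimensions are.

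\begin{proposition}\label{prop:jumps}
For any dimension sequence and any starting site, the dual walk almost surely makes only finitely many jumps.
\end{proposition}

\begin{proof}
It suffices to show that the event has probability at least $e^{-32}$ from every live site $(m,y)$. The Markov property and L\'evy's zero--one law then show that its probability is $1$.

Let $I=\{m,m-1,\ldots\}$ be the longest run of consecutive degrees $i$ for which $(i,y)$ is live. It may be finite or infinite. Put $\lambda_i=t^{\ell_i(y)}$. If $\sum_{i\in I}\lambda_i\le8$, then by Lemma~\ref{lem:J} the walk makes no jump at all with probability at least $e^{-32}$.

Otherwise, let $W$ be the shortest initial segment of $I$ in which the $\lambda_i$ of one parity sum to at least $4$. Call that parity class $W_1$, and let $W_2=W\setminus W_1$. Then $\sum_{i\in W_2}\lambda_i<4$.

Consider the modified walk that uses $J=0$ at all degrees in $W_2$. Let $Z$ be the total size of its jumps so far. These jumps all have the same direction. So at degree $i$, the value of $\ell_i$ at its current position is $\ell_i(y)-Z$ if $i\in W_1$, and $\ell_i(y)+Z$ if $i\in W_2$. For a step from a live site of degree $i\in W_1$, conditionally on the past,
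\[
\bE\big[t^{Z+J}\big]\le t^Z\big(1-\tfrac12\bP[J\ge1]\big)\le t^Z-\tfrac12\lambda_i.
\]
Since $t^Z$ starts at $1$ and stays positive, the expected sum of $\lambda_i$ over the steps taken from degrees in $W_1$ is at most $2$. If the walk does not stop at a degree in $W$, this sum is at least $4$. So the modified walk stops in $W$ with probability at least $\frac12$.

Take a trajectory of the modified walk that stops in $W$. Its probability for the true walk is its modified probability multiplied by a factor $\bP[J=0]$ for each step from $W_2$. The factor at degree $i$ is at least $e^{-4\lambda_i}$, because $Z\ge0$. So the true walk stops with probability at least $\frac12e^{-16}>e^{-32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Existence was shown above. Fix a site $(m,y)$ and let $M<m$. By Lemma~\ref{lem:dual}, $F(m,y)$ is the expectation of $F$ at the site where the dual walk stops or reaches degree $M$, whichever comes first. Let $\theta(m,y)$ be the probability that it stops at a site where $F=1$. Let $\omega(m,y;z)$ be the probability that it never stops and its position is eventually equal to $z$. These numbers depend only on $q$ and the dimensions. By Proposition~\ref{prop:jumps}, the walk almost surely either stops or settles at some $z$. Note also that $|\ell_i(z)-\chi_i|\le|z|+\frac12$ for all $i$.

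Suppose that $\sum_{i<0}t^{\chi_i}=\infty$. If the sites $(i,z)$ are live for all $i\le i_0$, then the probability of passing through all of them without a jump is at most $\prod_{i\le i_0}(1-t^{\ell_i(z)})=0$. There are countably many pairs $(i_0,z)$, so the walk stops almost surely. Letting $M\to-\infty$ gives $F=\theta$. The law is therefore unique.

Suppose that $\sum_{i<0}t^{\chi_i}<\infty$. Then $\chi_i\to\infty$ as $i\to-\infty$. For each $y$, the sites $(i,y)$ are live for all sufficiently negative $i$, and $\sum_{i<0}t^{\ell_i(y)}<\infty$. By Lemma~\ref{lem:dual} and the Borel--Cantelli lemma, the sequence $(x_i)_{i<0}$ almost surely crosses each half-integer finitely often. So it converges to some $\cE\in\Z\cup\{\pm\infty\}$. If $\nu$ is the law of $\cE$, then $F(M,z)\to\nu((z,\infty])$ as $M\to-\infty$. Bounded convergence gives
\begin{equation}\label{eq:rep}
F(m,y)=\theta(m,y)+\sum_{z\in\Z+\frac12}\omega(m,y;z)\,\nu((z,\infty]).
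\end{equation}
Hence $\nu$ determines the law of the complex.

Conversely, let $\nu$ be any probability measure on $\Z\cup\{\pm\infty\}$. The possible values of $x_M$ are given by $-\chi_M\le(-1)^Mx_M\le\chi_{M-1}$, and every integer satisfies this for all sufficiently negative $M$. Start a complex in degree $M$, taking $x_M$ to be a sample from $\nu$ truncated to this interval. Then $\bP[x_M>z]\to\nu((z,\infty])$ for every $z$. Lemma~\ref{lem:dual} applies to this complex in degrees above $M$. So, by the same argument, every subsequential limit satisfies~\eqref{eq:rep} for the given $\nu$. Whenever $(i,y)$ is live for all $i\le m$, \eqref{eq:rep} implies
\begin{equation}\label{eq:close}
\big|F(m,y)-\nu((y,\infty])\big|\le1-\omega(m,y;y)\le2\sum_{i\le m}t^{\ell_i(y)}.
\end{equation}
The right side tends to $0$ as $m\to-\infty$. Hence $\cE$ has law $\nu$ in the limiting complex. In particular, the law is not unique.
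\end{proof}

We close with the two examples announced in the introduction.

\begin{corollary}\label{cor:phase}
The law of a two-sided uniform complex is unique if $\sum_{m<0}q^{-n_m/2}=\infty$, and in particular if $n_m\le2\log_q|m|+O(1)$ as $m\to-\infty$. The constant $2$ is optimal: for every real $R>1$, there is a sequence with $n_m=2\log_R|m|+O(1)$ as $m\to-\infty$ for which the law is unique if and only if $q\le R$.
\end{corollary}

\begin{proof}
The first claim follows from $q^{-\chi_{m-1}}+q^{-\chi_m}\ge2q^{-n_m/2}$. For the second, take $\chi_m=\lfloor\log_R|m|\rfloor$ for $m<0$, and define $n_m=\chi_{m-1}+\chi_m$ for $m\le0$. The series in Theorem~\ref{thm:C} is then comparable to $\sum_{m<0}|m|^{-\ln q/\ln R}$.
\end{proof}

\begin{corollary}\label{cor:any}
Let $\nu$ be a probability measure on $\{0,\ldots,d\}$. Put $n_m=d+2|m|$ for $m\le0$ and $n_m=0$ for $m>0$. For every $q$ there is a two-sided uniform complex with these dimensions such that
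\[
\big|\bP[\beta_0\ge b]-\nu([b,d])\big|\le6/q\qquad(1\le b\le d).
\]
\end{corollary}

\begin{proof}
Here $\beta_0=k_0=x_0$. For $m\le0$, we have $\chi_m=|m|$ if $m$ is even and $\chi_m=d+|m|-1$ if $m$ is odd. The series in Theorem~\ref{thm:C} converges, so we may take the complex in which $\cE$ has law $\nu$. For $y=b-\frac12$, we have $\ell_m(y)\ge|m|+1$ for even $m\le0$ and $\ell_m(y)\ge|m|$ for odd $m<0$. So all the sites $(m,y)$ with $m\le0$ are live, and~\eqref{eq:close} bounds the difference by $4t/(1-t^2)\le6t$.
\end{proof}

\end{document}
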